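# The exact law of regression residuals under Gaussian designs, and goodness-of-fit tests for Laplace, Gaussian and exponential power errors with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error distribution of a regression is checked on its residuals, and the classical calibration of such checks can fail once the number $p$ of covariates reaches the order $\sqrt n$. For linear models with Gaussian covariates, we find the exact joint law of the $n$ residuals. The formula holds for every $1\le p\le n-2$, every continuous error density and every convex loss minimized only at zero, including least absolute deviations. It is a three-parameter mixture of i.i.d. samples, conditioned on three sums and weighted by a $3\times3$ determinant.

For losses of polynomial growth and regular error densities with all moments, we deduce a functional central limit theorem for the residuals whenever $p\to\infty$ and $\limsup p/n<1$. In this range we obtain $\chi^2_2$ tests for exponential power errors of shape $\lambda\ge1$, based on $\lambda$-th-power skewness and kurtosis. The error of the $\chi^2_2$ approximation is $O(1/n)$ when $p/n$ stays away from $0$ and $1$. Among sequences $p\to\infty$ with $p=o(n)$, the unadjusted test with $\lambda\ne2$ is valid if and only if $p=o(\sqrt n)$. For Laplace errors, discarding half of the zero residuals moves this threshold to $p=o((n/\log n)^{2/3})$.

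## 1. Introduction

Laplace, Gaussian and exponential power distributions are most often used as laws of errors, so tests of fit for them are usually applied to residuals. Desgagné, Lafaye de Micheaux and Ouimet (2023), henceforth DLO, built such tests from the $\lambda$-th-power skewness and kurtosis. They proved a $\chi^2_2$ limit when one location and one scale are estimated. The effect of estimating a fixed number of parameters is well understood (Durbin, 1973; Pierce and Kopecky, 1979; Desgagné, Genest and Ouimet, 2024).

With many covariates, residuals no longer resemble errors. A Laplace fit with $p$ covariates, for example, produces $p+1$ residuals equal to zero. For smooth losses, Portnoy (1986) and Mammen (1996) showed that the residual distribution function has a bias of order $p/n$, which competes with sampling error when $p\asymp\sqrt n$. See also Chen and Lockhart (2001).

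When $p$ is proportional to $n$, the limits of the estimation error and of the law of one residual are known (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018; Bellec and Shen, 2022). So is the asymptotic normality of linear contrasts (Bellec, Shen and Zhang, 2022; Louart, 2026). These results do not calibrate a test of fit, because the variance of a sum over the residuals depends on correlations of order $1/n$ between them.

Our main contribution is the exact joint law of the residuals when the covariates are Gaussian, with arbitrary mean and nonsingular covariance (Theorem 3.1). The loss need not be differentiable or strictly convex. Whatever the dimension, the formula involves only three parameters and three equations in i.i.d. variables. To our knowledge it is new, as is the resulting limit theory for least absolute deviation residuals in proportional dimension.

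The formula has three consequences, all for Gaussian covariates. First, under the regularity condition (C.3) below, sums of polynomially bounded Borel functions of the residuals are asymptotically normal, with an explicit variance, and the residual empirical process converges. One statement covers all $p\to\infty$ with $\limsup p/n<1$. Second, the DLO tests extend to this range. They lose no local power when $p=o(n)$, and their level is accurate to $O(1/n)$ in proportional dimension, even for the Laplace distribution. Third, for $p\to\infty$ with $p=o(n)$, we determine exactly when the original tests remain valid. For Laplace errors, keeping all the zero residuals and discarding them all both fail at $p\asymp\sqrt n$, whereas discarding half of them works much further.

The proof belongs to the Kac–Rice tradition. Exact densities for a given design were obtained by Koenker and Bassett (1978) for regression quantiles, as sums over interpolated subsets, and by Skovgaard (1990) for smooth estimators. Maillard et al. (2020) and Asgari et al. (2025) applied the Kac–Rice formula to high-dimensional empirical risks on the exponential scale. Here the expected determinant is evaluated exactly. For the limits, we use the Fourier method for conditioned sums (Holst, 1981) and the parity argument of Chandra and Ghosh (1979).

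Section 2 introduces the model and an auxiliary family of distributions. Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2. Background and preliminaries

### 2.1. The regression model

We observe $(x_i,y_i)$, where
$$y_i=\mu+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta\in\mathbb R^p,\quad 1\le p\le n-2 .$$
Put $d:=p+1$ and $\kappa:=d/n$. The estimator $(\hat\mu,\hat\beta)$ minimizes $\sum_i\rho(y_i-\mu-x_i^\top\beta)$, and the residuals are $R_i:=y_i-\hat\mu-x_i^\top\hat\beta$. We use the following conditions.

**(C.1)** The $x_i$ are i.i.d. $\mathcal N_p(x_0,\Sigma)$ with $\Sigma$ nonsingular. The $\varepsilon_i$ are i.i.d., independent of the $x_i$, with a continuous density $f$.

**(C.2)** The loss $\rho:\mathbb R\to\mathbb R$ is convex, and $0$ is its only minimizer.

**(C.3)** The loss has polynomial growth. The density $f$ is positive and locally Lipschitz, and has moments of all orders. The function $\ell:=f'/f$ is polynomially bounded and continuous outside a finite set.

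Condition (C.3) is needed only for limit theorems. The estimation error is summarized by
$$\hat m:=\hat\mu-\mu+x_0^\top(\hat\beta-\beta),\qquad \hat s:=\|\Sigma^{1/2}(\hat\beta-\beta)\|.$$

### 2.2. The null and alternative hypotheses

Fix $\lambda\ge1$. The $\mathrm{EPD}_\lambda(0,\sigma)$ density is proportional to $\exp(-|t/\sigma|^\lambda/\lambda)$. We test
$$H_0:\ \varepsilon_i\sim\mathrm{EPD}_\lambda(0,\sigma),\qquad \mu,\beta,\sigma\text{ unknown},$$
using the maximum likelihood loss $\rho(t)=|t|^\lambda/\lambda$. Conditions (C.2) and (C.3) then hold.

The local alternatives are those of DLO. Under $H_{1,n}(\delta_1,\delta_2)$, the errors follow their asymmetric power distribution with parameters $(1/2+\delta_1/\sqrt n,\ \lambda+\delta_2/\sqrt n)$. For $\sigma=1$, DLO (Section B.8) show that the log-likelihood ratio under $H_0$ is
$$n^{-1/2}\sum_ik_\delta(\varepsilon_i)-\tfrac12\mathbb E k_\delta^2(\varepsilon_1)+o_{\mathbb P}(1),\tag{1}$$
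where $k_\delta(t)$ is the centred version of $-2\delta_1|t|^\lambda\operatorname{sign}(t)-\delta_2\lambda^{-1}|t|^\lambda\log|t|$.

**Definition 2.1** (DLO). Let $Y_i:=R_i/(n^{-1}\sum_j|R_j|^\lambda)^{1/\lambda}$. With $0\log0=0$, the $\lambda$-th-power skewness, kurtosis and net kurtosis are
$$S_\lambda:=\frac1n\sum_i|Y_i|^\lambda\operatorname{sign}(Y_i),\quad K_\lambda:=\frac1n\sum_i|Y_i|^\lambda\log|Y_i|,\quad K^{\rm net}_\lambda:=\max\Big(0,K_\lambda-\frac\lambda2S_\lambda^2\Big).$$

These statistics are scale invariant, so we take $\sigma=1$.

### 2.3. An auxiliary three-parameter family

For $c>0$, let $\operatorname{prox}_c(\xi):=\arg\min_t\{c\rho(t)+(t-\xi)^2/2\}$. This map is nondecreasing and 1-Lipschitz, so $b(\xi):=1-\operatorname{prox}_c'(\xi)\in[0,1]$ exists almost everywhere.

**Definition 2.2.** Let $\tau=(m,s,a)\in\mathbb R\times(0,\infty)^2$ and $c:=as$. Take $\varepsilon\sim f$ and $G\sim\mathcal N(0,1)$ independent, and set
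$$\xi:=\varepsilon-m+sG,\qquad r:=\operatorname{prox}_c(\xi),\qquad u:=(\xi-r)/c,\qquad z:=au-G.$$
Given $(\varepsilon,G)$, let $B\sim\mathrm{Bernoulli}(b(\xi))$. The law of $W:=(r,u,z,B)$ is denoted by $Q_\tau$, and expectation for i.i.d. copies of $W$ by $\mathbb E_\tau$.

Note that $u\in\partial\rho(r)$ and $\varepsilon=r+m+sz$. We call $B$ the *type* of $W$.

For type 0, use the reference measure $dr\,dz$, with $u=\rho'(r)$. For type 1, use $du\,dz$, with $u$ in the range of $\partial\rho$ and $r=(\partial\rho)^{-1}(u)$. Since $dr=(1-b)\,d\xi$ and $c\,du=b\,d\xi$, the density of $Q_\tau$ is
$$q_\tau(W)=c^B\,\varphi(au-z)\,f(r+m+sz),\tag{2}$$
where $\varphi$ is the standard normal density. Under (C.3), its score with respect to $\tau$ is
$$L:=\big(\ell(\varepsilon),\ B/s+z\ell(\varepsilon),\ B/a-Gu\big)^\top .$$

**Proposition 2.3.** *Under (C.2) and (C.3), for every $\kappa\in(0,1)$ the system*
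$$\mathbb E_\tau u=0,\qquad \mathbb E_\tau[zu]=0,\qquad \mathbb E_\tau B=\kappa\tag{3}$$
*has a unique solution $\tau(\kappa)$. For $\kappa$ bounded away from $1$, $m$ is bounded and $s\asymp a\asymp\sqrt\kappa$. As $\kappa\to0$, $m$ tends to the root $m_0$ of $\mathbb E\rho'(\varepsilon-m_0)=0$.*

Apart from the intercept, (3) is the system of El Karoui et al. (2013). Its solvability was studied by Bellec and Koriyama (2023).

**Notation.** We write $\mathbb E_\kappa$, $\mathbb V\mathrm{ar}_\kappa$ and $\mathrm{Cov}_\kappa$ for moments at $\tau(\kappa)$. The digamma and trigamma functions are $\psi$ and $\psi_1$.

## 3. The law of the residuals and the goodness-of-fit tests

### 3.1. Exact and asymptotic distributions of the residuals

Let $V:=(u,zu)$. For a function $U$ of $W_1,\dots,W_n$, write
$$\mathbb E^0_\tau[U]:=\mathbb E_\tau\Big[U\,\mathbf 1\Big\{\sum_iB_i=d\Big\}\,\delta\Big(\sum_iV_i\Big)\Big].$$
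The Dirac symbol has the following meaning. Choose an index $j$ of type 1. Instead of integrating over $(u_j,z_j)$, evaluate the integrand at the solution of $\sum_iV_i=0$ and divide by the Jacobian $|u_j|$. A linear change of the variables $V_i$ shows that the choice of $j$ is immaterial. Thus $\mathbb E^0_\tau$ is an unnormalized conditional expectation given three sums. Finally, let
$$\Delta:=\det\begin{pmatrix}\sum B_i&\sum B_iz_i&\sum B_iu_i\\ \sum B_iz_i&\sum B_iz_i^2&\sum B_iz_iu_i\\ -\sum B_iu_i&-\sum B_iz_iu_i&\sum(1-B_i)u_i^2\end{pmatrix}\ge0 .$$

**Theorem 3.1.** *Assume (C.1) and (C.2), and let $1\le p\le n-2$. The estimator is almost surely unique and, for every Borel function $F\ge0$,*
$$\mathbb E\,F\big(\hat m,\hat s,(R_i,\varepsilon_i)_{i\le n}\big)=\int_{\mathbb R\times(0,\infty)^2}\mathbb E^0_\tau\Big[\Delta\,F\big(m,s,(r_i,\,r_i+m+sz_i)_{i\le n}\big)\Big]\frac{2\,dm\,ds\,da}{a\,s^2}.\tag{4}$$

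**Remark 3.2.** The three constraints in (4) are the sample versions of (3). At a solution of (3), the population version of $2\Delta/(as^2)$ is the Jacobian of that system; see (A.5). The formula therefore has the shape of the law of an estimator with three parameters. For least absolute deviations, the $B_i$ mark the zero residuals and the $u_i$ are the dual variables.

The limit theorem has the form that this remark suggests. Put $\Psi:=(u,\ zu,\ (B-\kappa)/\sqrt\kappa)^\top$ and, for a function $g$,
$$\tilde g:=g(r)-\mathbb E_\kappa g(r)-\mathbb E_\kappa[g(r)L^\top]\,\big(\mathbb E_\kappa[\Psi L^\top]\big)^{-1}\Psi .\tag{5}$$

**Theorem 3.3.** *Assume (C.1)–(C.3), $p\to\infty$ and $\kappa\to\kappa_\infty\in[0,1)$.*

*(a) Let $g$ and $k$ be polynomially bounded vector functions, with $g$ Borel, $k$ continuous and $\mathbb Ek(\varepsilon)=0$. The covariance matrix of $(\tilde g,k(\varepsilon))$ under $Q_{\tau(\kappa)}$ converges to a limit $\Omega$, and*
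$$n^{-1/2}\sum_{i=1}^n\big(g(R_i)-\mathbb E_\kappa g(r),\ k(\varepsilon_i)\big)\xrightarrow{\mathcal D}\mathcal N(0,\Omega).$$
*If $\kappa_\infty=0$, then $\Omega$ is obtained by putting $r=\varepsilon-m_0$, $u=\rho'(r)$ and $\tilde g=g(r)-\mathbb Eg(r)-u\,\mathbb E[g(r)\ell(\varepsilon)]/\mathbb E[u\ell(\varepsilon)]$.*

*(b) The process $t\mapsto n^{-1/2}\sum_i\big(\mathbf 1\{R_i\le t\}-Q_{\tau(\kappa)}(r\le t)\big)$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight centred Gaussian process, with covariance given by (a).*

### 3.2. The test statistics and their distributions under the null hypothesis

Under $H_0$, put $Y:=r/(\mathbb E_\kappa|r|^\lambda)^{1/\lambda}$ and $E_K(\kappa):=\mathbb E_\kappa[|Y|^\lambda\log|Y|]$. Let
$$g_S(r):=|Y|^\lambda\operatorname{sign}(Y),\qquad g_K(r):=|Y|^\lambda\big(\log|Y|-E_K(\kappa)-1/\lambda\big).$$
Using (5), set $V_S(\kappa):=\mathbb V\mathrm{ar}_\kappa(\tilde g_S)$ and $V_K(\kappa):=\mathbb V\mathrm{ar}_\kappa(\tilde g_K)$. These quantities depend only on $(\lambda,\kappa)$ and require only double integrals. At $\kappa=0$ we use the constants of DLO:
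$$E_K(0)=\frac{\psi(1+1/\lambda)+\log\lambda}\lambda,\qquad V_S(0)=1+\lambda-\frac{\lambda^2}{\Gamma(2-1/\lambda)\Gamma(1/\lambda)},$$
$$V_K(0)=\frac{(1+1/\lambda)\psi_1(1+1/\lambda)-1}\lambda .$$

**Definition 3.4.** The directional statistics are
$$Z_S:=\frac{\sqrt n\,S_\lambda}{V_S(\kappa)^{1/2}},\qquad Z_K:=\frac{4E_K(\kappa)^{3/4}\sqrt n\,\big((K_\lambda^{\rm net})^{1/4}-E_K(\kappa)^{1/4}\big)}{V_K(\kappa)^{1/2}},$$
and the omnibus statistic is $X_{\lambda,\kappa}:=Z_S^2+Z_K^2$. Using the constants at $\kappa=0$ instead gives the asymptotic DLO statistic, denoted by $X^*_\lambda$.

**Theorem 3.5.** *Assume (C.1) and $H_0$, with $\lambda\ge1$.*

*(a) If $p\to\infty$ and $\limsup p/n<1$, then $(Z_S,Z_K)\xrightarrow{\mathcal D}\mathcal N_2(0,I_2)$ and $X_{\lambda,\kappa}\xrightarrow{\mathcal D}\chi_2^2$.*

*(b) For $0<\kappa_1<\kappa_2<1$, there is $C=C(\lambda,\kappa_1,\kappa_2)$ such that, whenever $\kappa\in[\kappa_1,\kappa_2]$,*
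$$\sup_{t\ge0}\big|\mathbb P(X_{\lambda,\kappa}>t)-e^{-t/2}\big|\le C/n .$$

### 3.3. Asymptotic distribution under local alternatives

**Theorem 3.6.** *Assume (C.1), $p\to\infty$ and $\kappa\to\kappa_\infty\in[0,1)$. Under $H_{1,n}(\delta_1,\delta_2)$,*
$$(Z_S,Z_K)\xrightarrow{\mathcal D}\mathcal N_2\big((\zeta_S,\zeta_K),I_2\big),\qquad \zeta_j:=\lim\frac{\mathrm{Cov}_\kappa(\tilde g_j,k_\delta(\varepsilon))}{V_j(\kappa)^{1/2}},\quad j\in\{S,K\}.$$
*If $\kappa_\infty=0$, then $\zeta_S=-2\delta_1V_S(0)^{1/2}$ and $\zeta_K=-\delta_2V_K(0)^{1/2}/\lambda$.*

The last two values are those found by DLO without covariates. Hence estimating $p=o(n)$ slopes costs no local power.

### 3.4. The unadjusted tests, and the Laplace and Gaussian cases

For Laplace errors, $m=0$ and $r=\operatorname{sign}(\xi)(|\xi|-c)_+$. System (3) reduces to
$$\mathbb P(|\varepsilon+sG|\le c)=\kappa,\qquad \mathbb E\min\{(\varepsilon+sG)^2,c^2\}=\kappa s^2 .$$
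By Theorem 3.1, exactly $d$ residuals vanish almost surely. Let $X_1^*(j)$ be the statistic $X_1^*$ computed from the sample of size $n-j$ that remains after discarding $j$ of them.

**Theorem 3.7.** *Assume (C.1), $H_0$ and $p\to\infty$.*

*(a) If $\lambda=2$, then $X_{2,\kappa}=X_2^*$. Thus $X_2^*\xrightarrow{\mathcal D}\chi_2^2$ whenever $\limsup p/n<1$.*

*(b) For every $\lambda\ge1$, as $\kappa\to0$,*
$$E_K(\kappa)=E_K(0)+\frac\kappa2\big\{\psi(1+1/\lambda)-\psi(2-1/\lambda)\big\}+o(\kappa).\tag{6}$$
*If $\lambda\ne2$ and $p=o(n)$, then $X_\lambda^*\xrightarrow{\mathcal D}\chi_2^2$ if and only if $p=o(\sqrt n)$. If in addition $p/\sqrt n\to\infty$, then $X^*_\lambda\to\infty$ in probability.*

*(c) For $\lambda=1$, as $\kappa\to0$,*
$$E_K(\kappa)=E_K(0)+\frac\kappa2+\frac{1+o(1)}{3\sqrt{2\pi}}\,\kappa^{3/2}\log(1/\kappa).\tag{7}$$
*Let $p=o(n)$. Then $X_1^*(d)\xrightarrow{\mathcal D}\chi^2_2$ if and only if $p=o(\sqrt n)$, whereas $X_1^*(\lfloor d/2\rfloor)\xrightarrow{\mathcal D}\chi_2^2$ if and only if $p=o((n/\log n)^{2/3})$.*

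## 4. Conclusion

Under a Gaussian design, the residuals of a convex M-estimator have an explicit law that involves three parameters and three constraints for every $1\le p\le n-2$. This law gives a limit theory for residual statistics up to proportional dimension. In particular, the $\lambda$-th-power skewness and kurtosis keep their $\chi^2_2$ calibration once three constants are replaced by functions of $p/n$.

The Gaussian design is essential to the proof of (4), and we make no claim for other designs. We also do not claim that the tests are optimal when $p/n$ has a positive limit.

## Appendix A. Proofs

The letters $C$ and $\eta$ denote positive constants, independent of $n$, which may change from line to line.

### A.1. Proof of Theorem 3.1

By equivariance, take $\mu=0$, $\beta=0$, $x_0=0$ and $\Sigma=I_p$. Let $X$ have rows $x_i^\top$ and put $A:=(\mathbf 1,X)$. Almost surely, any $d$ rows of $A$ are linearly independent.

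For $v\in\mathbb R^d$, a vector $\gamma$ minimizes $\sum_i\rho(\varepsilon_i-(A\gamma)_i)+v^\top\gamma$ if and only if there are $r,u\in\mathbb R^n$ with
$$\varepsilon=r+A\gamma,\qquad u_i\in\partial\rho(r_i),\qquad A^\top u=v.\tag{A.1}$$
By (C.2), $\rho(t)\ge\eta|t|-C$. Hence minimizers exist and are bounded for $v$ near $0$.

*Step 1: uniqueness.* Suppose that there are two minimizers at $v=0$. Their fitted values agree on a set $N$ of at most $p$ indices. Each summand of the objective is affine on the segment joining them.

Apply (A.1) at the midpoint. For $i\notin N$, $u_i$ is the slope of an affine piece of $\rho$, so it lies in a fixed countable set that excludes $0$. Moreover,
$$\sum_{i\notin N}u_ix_i\in\Big\{\sum_{i\in N}t_ix_i:\ \sum_{i\in N}t_i=\sum_{i\notin N}u_i\Big\}.$$
Fix $N$ and $(u_i)_{i\notin N}$. The left side is then a nondegenerate Gaussian vector in $\mathbb R^p$. The right side is an independent affine set of dimension at most $p-1$. The event has probability zero, and a countable union proves uniqueness. It follows that, almost surely, all minimizers converge to the estimator as $v\to0$.

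*Step 2: change of variables.* Parametrize the graph of $\partial\rho$ by $r_i=\operatorname{prox}_1(\xi_i)$ and $u_i=\xi_i-r_i$, and put $b_i=du_i/d\xi_i$. For fixed $A$, the map
$$(\gamma,\xi)\mapsto(\varepsilon,v)=(r+A\gamma,\ A^\top u)$$
is Lipschitz on $\mathbb R^{d+n}$. By the Schur complement and Cauchy–Binet formulas, its Jacobian is
$$\sum_{|J|=d}\det(A_J)^2\prod_{i\in J}b_i\prod_{i\notin J}(1-b_i),$$
where $A_J$ consists of the rows indexed by $J$.

The area formula (Federer, 1969, 3.2.5) equates the integral of a nonnegative function against the Jacobian with the integral of its sum over preimages. In particular, almost every $(\varepsilon,v)$ has finitely many preimages in each bounded set. The primal–dual solutions $(\gamma,u)$ of (A.1) form a convex set, so almost every $(\varepsilon,v)$ has at most one preimage.

Let $F(\gamma,r,X)$ be continuous with compact support in $\{r\ne0\}$, and let $\omega$ be a bounded probability density on $\mathbb R^d$. Reading $F$ as zero when no minimizer exists, we obtain
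$$\int\omega(v)\,\mathbb EF(\gamma(v),r(v),X)\,dv=\sum_{|J|=d}\int\mathbb E_X\Big[\det(A_J)^2\,\omega(A^\top u)\,F\prod_if\big(r_i+(A\gamma)_i\big)\Big]d\gamma\,du_J\,dr_{J^c}.$$
Let the support of $\omega$ shrink to $0$. By Step 1, the left side tends to the expectation of $F$ at the estimator.

On the right side, write $v=(v_0,v_1)$, choose $j\in J$, and substitute
$$u_j=v_0-\sum_{i\ne j}u_i,\qquad X=X_\perp+uv_1^\top/\|u\|^2 .$$
The columns of $X_\perp$ are i.i.d. $\mathcal N_n(0,I-uu^\top/\|u\|^2)$, and $v_1$ is an independent $\mathcal N_p(0,\|u\|^2I)$ vector. The right side becomes $\int\omega(v)H(v)\,dv$.

On the support of $F$, $\|u\|$ is bounded away from $0$ and $\infty$. The integrand defining $H(v)$ is therefore bounded and supported on a fixed set of finite measure. It is continuous at $v=0$ for almost every value of the other variables. Indeed $d\ge2$, so $u_j$ almost never hits a discontinuity of $(\partial\rho)^{-1}$ or an endpoint of its domain. Thus $H(v)\to H(0)$.

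This identifies the law of $(\gamma,r,X)$ on $\{r\neq0\}$. Since $d<n$, the set $\{r=0\}$ is null on both sides. The identity therefore holds for all Borel $F\ge0$.

*Step 3: integration of the design.* Take $F$ as in the theorem and write $\gamma=(m,\beta')$. By rotation invariance, we may set $\beta'=se_1$ and replace $d\beta'$ by $2\pi^{p/2}\Gamma(p/2)^{-1}s^{p-1}ds$.

Let $z$ be the first column of $X_\perp$. Its law, multiplied by $(2\pi\|u\|^2)^{-1/2}$, is $\prod_i\varphi(z_i)\,\delta(\sum_iz_iu_i)\,dz$. The other $p-1$ columns enter only through $\det(A_J)^2$. Put
$$M:=(\mathbf 1,z_J),\qquad T:=\|u_{J^c}\|^2,\qquad P:=I_d-u_Ju_J^\top/\|u\|^2 .$$
Almost everywhere $T>0$, with $\det P=T/\|u\|^2$ and $P^{-1}=I_d+u_Ju_J^\top/T$.

Multiply $A_J$ by $P^{-1/2}$ and project its last $p-1$ columns orthogonally to the first two. A standard Gaussian square matrix of order $p-1$ has mean squared determinant $(p-1)!$. Hence
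$$\mathbb E[\det(A_J)^2\mid z]=(p-1)!\,\det P\,\det(M^\top P^{-1}M)=(p-1)!\,\Delta/\|u\|^2,$$
with $B_i=\mathbf 1\{i\in J\}$. The last equality is the Schur complement formula.

By the duplication formula, the constants multiply to
$$\frac{2\pi^{p/2}}{\Gamma(p/2)}\,(2\pi)^{-(p-1)/2}\,(p-1)!=2^{d/2}\Gamma(d/2).$$
Consequently, with $\varepsilon_i=r_i+m+sz_i$,
$$\mathbb EF=\sum_{|J|=d}\int\frac{2^{d/2}\Gamma(d/2)}{\|u\|^d}\,s^{d-2}\,\Delta F\prod_i\varphi(z_i)f(\varepsilon_i)\ \delta\Big(\sum_iV_i\Big)\,dz\,du_J\,dr_{J^c}\,dm\,ds .$$
Now insert
$$2^{d/2}\Gamma(d/2)\|u\|^{-d}=2\int_0^\infty a^{d-1}e^{-a^2\|u\|^2/2}\,da .$$
When $\sum_iz_iu_i=0$, we have $e^{-a^2\|u\|^2/2}\prod_i\varphi(z_i)=\prod_i\varphi(au_i-z_i)$. Also $a^{d-1}s^{d-2}=c^d/(as^2)$. Comparison with (2) gives (4). ∎

### A.2. Identities for $Q_\tau$, and proof of Proposition 2.3

We have $|r|\le|\xi|$, and $|u|$ is bounded by a polynomial in $|\xi|$ that does not depend on $c$. Hence all moments of $W$ are bounded on bounded sets of $\tau$. Integration by parts in $G$ gives
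$$\mathbb E_\tau B=a\,\mathbb E_\tau[Gu]=a^2\mathbb E_\tau u^2-a\,\mathbb E_\tau[zu].\tag{A.2}$$
Integration by parts in $\varepsilon$ gives, for integers $j,k\ge0$,
$$\mathbb E_\tau[Bu^{2j}G^{2k}]=-\frac c{2j+1}\mathbb E_\tau[\ell(\varepsilon)u^{2j+1}G^{2k}],\qquad 1-\mathbb E_\tau B=-\mathbb E_\tau[\ell(\varepsilon)r].\tag{A.3}$$

Let $U$ be a polynomially bounded Borel function of $W$. The map $\tau\mapsto\mathbb E_\tau[UL]$ is continuous, by Scheffé's lemma, the almost everywhere continuity of $L$ and uniform integrability. Since (2) is locally Lipschitz in $\tau$, Fubini's theorem along segments shows that $\mathbb E_\tau U$ is $C^1$, with
$$\nabla\mathbb E_\tau U=\mathbb E_\tau[UL].\tag{A.4}$$

Let $\bar\Delta(\tau)$ be $\Delta$ with each sum replaced by the expectation of one summand.

**Lemma A.1.** *With $e_3=(0,0,1)^\top$,*
$$\det\big(\nabla\mathbb E_\tau u,\ \nabla\mathbb E_\tau[zu],\ \nabla\mathbb E_\tau B+\mathbb E_\tau[zu]\,e_3\big)=\frac{2\bar\Delta(\tau)}{as^2},\tag{A.5}$$
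*and $\bar\Delta(\tau)\ge\mathbb E_\tau[(1-B)u^2]\,(\mathbb E_\tau B)^2\,\mathbb V\mathrm{ar}_\tau(z\mid B=1)>0$.*

*Proof.* Differentiate at fixed $(\varepsilon,G)$; the difference quotients are polynomially dominated. The relation $r+cu=\xi$ gives $du=(b/c)(d\xi-u\,dc)$ almost surely. Therefore
$$\nabla u=-(b/c)(1,z,su)^\top,\qquad \nabla z=a\nabla u+ue_3 .$$
Put
$$w:=a\,\mathbb E_\tau[u\nabla u]+\mathbb E_\tau[u^2]\,e_3=s^{-1}\,\mathbb E_\tau\big(-Bu,\ -Bzu,\ s(1-B)u^2\big)^\top .$$
The second vector in (A.5) is $\mathbb E_\tau[z\nabla u]+w$. By (A.2), the third is $2aw-a\nabla\mathbb E_\tau[zu]$. The determinant is thus
$$2a\det\big(\mathbb E_\tau\nabla u,\ \mathbb E_\tau[z\nabla u],\ w\big)=2a\bar\Delta/c^2 .$$
For the inequality, expand $\bar\Delta$ along its last row and column. This gives the stated product plus a quadratic form in the adjugate of the positive semidefinite upper left block. ∎

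*Bounds.* Regard $I_1:=-\mathbb E[\ell(\varepsilon)u]$ and $I_2:=\mathbb Eu^2$ as functions of $(m,s,c)\in\mathbb R\times[0,\infty)^2$, with $u=\rho'(\xi)$ when $c=0$. Both are continuous by dominated convergence. Both are positive, since $f>0$ and $u$ is a nondecreasing, nonconstant function of $\xi$. By (A.2) and (A.3), system (3) is equivalent to
$$\mathbb Eu=0,\qquad c=\kappa/I_1,\qquad s=\sqrt{\kappa I_2}/I_1,\tag{A.6}$$
and then $a^2=\kappa/I_2$.

Consider a solution with $\kappa\le\kappa_0<1$. By (A.2), $\mathbb Ez=0$ and $\mathbb Ez^2=-\mathbb E[zG]=1-\kappa$. Two applications of Cauchy–Schwarz give $(1-\kappa_0)^2\le\sqrt3\,\mathbb E|z|$. Convexity gives
$$\mathbb E\rho(r)\le\mathbb E\rho(\varepsilon)-\mathbb E[u(m+sz)]=\mathbb E\rho(\varepsilon).$$
Hence $\mathbb E|r|$ and $\mathbb E|m+sz|$ are bounded, which bounds $m$ and $s$. Since $r\to0$ as $c\to\infty$, the last identity in (A.3) bounds $c$. So $I_1$ and $I_2$ are bounded away from $0$ and $\infty$. Then (A.6) gives $s\asymp a\asymp\sqrt\kappa$, and $m\to m_0$ as $\kappa\to0$.

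*Existence.* For each $(s,c)\in[0,1]^2$, the map $m\mapsto\mathbb Eu$ is strictly decreasing and changes sign. Its root is continuous in $(s,c)$. With this root inserted, the last two formulas in (A.6) define a continuous map of $[0,1]^2$ into $(0,1]^2$ when $\kappa$ is small. Brouwer's theorem gives a solution.

The set of $\kappa\in(0,1)$ admitting a solution is open, by Lemma A.1 and the implicit function theorem. It is relatively closed by the bounds above. It is therefore $(0,1)$. Uniqueness is proved at the end of Section A.3 and is not used before then.

### A.3. Proof of Theorem 3.3

Let $\tau_n$ be any convergent sequence of solutions of (3) for $\kappa=d/n$. Its limit $\tau_\infty$ is an interior point if $\kappa_\infty>0$, and equals $(m_0,0,0)$ otherwise.

Fix $H<\infty$ and consider $\tau=\tau_n+h/\sqrt n$ with $\|h\|\le H$. The bounds below are uniform in such $h$. By the Cramér–Wold device, it suffices for (a) to treat a scalar $\Gamma=g(r)+k(\varepsilon)$.

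*Step 1: moments.* Since $n\kappa\to\infty$, we have $s/s_n\to1$ and $a/a_n\to1$. Hence $\mathbb E_\tau B=cI_1\sim\kappa$, and $\mathbb E_\tau\|L\|^2\le C$. By (2), $Q_\tau$ converges in total variation to a law $Q_\infty$. If $\kappa_\infty=0$, this law has density $(1-B)\varphi(z)f(r+m_0)$.

For polynomially bounded $U$, Hölder's inequality gives $|\mathbb E_\tau[UB]|/\sqrt\kappa\le C\kappa^{1/4}$. Thus, when $\kappa_\infty=0$, the terms of $\mathbb E_\tau[UL]$ containing $B/s$ or $B/a$ vanish in the limit, and so do the covariances of $U$ with $B/\sqrt\kappa$. In all cases, uniform integrability shows that the gradients (A.4) and the covariance matrix of $(\Gamma,\Psi)$ converge, to limits independent of $h$.

In particular, $\mathbb E_\tau[zu]=O(n^{-1/2})=o(\sqrt\kappa)$. Since $a/\sqrt\kappa$ converges, differentiating (A.2) shows that $\nabla\mathbb E_\tau B/\sqrt\kappa$ converges too. Write
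$$D:=\lim\mathbb E_\tau[\Psi L^\top],\qquad e:=\lim\mathbb E_\tau[g(r)L].$$
As $\mathbb E_\tau k(\varepsilon)=0$ for all $\tau$,
$$\sqrt n\,\mathbb E_\tau\Psi\to Dh,\qquad\sqrt n\,(\mathbb E_\tau\Gamma-\mathbb E_{\tau_n}\Gamma)\to e^\top h.\tag{A.7}$$

Let $\nu_j$ be the law of $W$ given $B=j$. We record two facts.

(i) By (2), the density of $(r,z)$ under $\nu_0$ is bounded below on $[-2,2]^2$. The density of $(u,z)$ under $\nu_1$ is bounded below on a fixed rectangle.

(ii) By (A.3), all moments of $(u,z)$ under $\nu_1$ are bounded. Since $f'\in L^1$, $f$ is bounded, so the density of $(u,z)$ under $\nu_1$ is at most $C\varphi(au-z)$.

Lemma A.1 and (i) give $\bar\Delta\ge\eta\kappa^2$, and therefore
$$\frac{2\bar\Delta(\tau)}{as^2\sqrt\kappa}\longrightarrow\det D>0.\tag{A.8}$$

*Step 2: a local limit theorem.* Let $\chi_j(w):=\int\exp(i\Gamma/\sqrt n+iw^\top V)\,d\nu_j$ for $w\in\mathbb R^2$.

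**Lemma A.2.** *Let $n_1\to\infty$ with $n_1\le d$, and let $\eta n\le n_0\le n$. For some $\delta>0$,*
$$|\chi_1|^{n_1}|\chi_0|^{n_0}\le Ce^{-\eta n\|w\|^2}\quad\text{if }\|w\|\le\delta,\qquad n\int_{\|w\|>\delta}|\chi_1|^{n_1}|\chi_0|^{n_0}\,dw\to0 .$$

*Proof.* Let $\chi_j^0$ be $\chi_j$ with $\Gamma=0$. Symmetrize, and use $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$. This gives
$$|\chi_j|^2\le\exp\big\{n^{-1}\mathbb V\mathrm{ar}_{\nu_j}(\Gamma)-\tfrac12(1-|\chi_j^0|^2)\big\},\qquad\text{where } n_j\mathbb V\mathrm{ar}_{\nu_j}(\Gamma)/n\le C .$$
By (i), for a small $\delta$ we have $1-|\chi^0_0|^2\ge\eta\|w\|^2$ when $\|w\|\le\delta$, and $1-|\chi_1^0|^2\ge\eta$ when $\|w\|>\delta$. This proves the first claim. It also gives $|\chi_1|^{n_1-3}\le Ce^{-\eta n_1}$ for $\|w\|>\delta$.

Next, $|\chi_0|^{n_0}\le C\Lambda$, where $\Lambda:=\exp\{-n_0(1-|\chi_0^0|^2)/4\}$ is a nonnegative compound Poisson characteristic function. Take a continuous $K\ge0$, supported in $\|w\|\le\delta$, with $K(0)>0$ and nonnegative Fourier transform. For every $w_0$,
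$$\int\Lambda(w)K(w-w_0)\,dw\le\int\Lambda K\le C/n .$$
Hence the integral of $\Lambda$ over any unit square is at most $C/n$.

Let $\pi$ be the density of $V$ under $\nu_1$. The change of variables $(u,z)\mapsto V$ has Jacobian $|u|$. By (ii) and the local integrability of $|u|^{-1/2}$, the function $(1+\|V\|)\pi$ is bounded in $L^{3/2}(\mathbb R^2)$.

Under $\nu_1$, $\Gamma$ is a function of $V$, so $\chi_1$ is the Fourier transform of $e^{i\Gamma/\sqrt n}\pi$. By Hausdorff–Young, $\chi_1$ and its gradient are bounded in $L^3(\mathbb R^2)$. The Sobolev inequality on each square of the unit grid then gives $\sum_{\text{squares}}\sup|\chi_1|^3\le C$. The integral in the second claim is therefore at most $Ce^{-\eta n_1}/n$. ∎

Call *two-type law* the law under which the $W_i$ are independent, $d$ of them with law $\nu_1$ and the others with law $\nu_0$. On symmetric functions, $\mathbb E^0_\tau$ equals $\mathbb P_\tau(\sum B_i=d)$ times the integral against $\delta(\sum V_i)$ under this law. A convolution of three $L^{3/2}$ functions is bounded and continuous, so that integral is given by Fourier inversion.

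Let $U=(\Gamma,V)$. Under the two-type law, $\sum U_i$ has mean
$$n\mathbb E_\tau U+(d-n\mathbb E_\tau B)\,\mathrm{Cov}_\tau(U,B)/\mathbb V\mathrm{ar}_\tau(B).$$
Its covariance, divided by $n$, is
$$\mathrm{Cov}_\tau(U)-\mathrm{Cov}_\tau(U,B)\,\mathrm{Cov}_\tau(B,U)/\mathbb V\mathrm{ar}_\tau(B)+o(1).$$
These are the formulas for conditioning a Gaussian vector on its $B$ coordinate.

Let $(N_\Gamma,N_\Psi)$ be centred Gaussian with the limiting covariance of $(\Gamma,\Psi)$. By (i), $N_\Psi$ has a density $\varphi_\Psi$. Put $T_n:=n^{-1/2}\sum_i(\Gamma_i-\mathbb E_{\tau_n}\Gamma)$. Apply the de Moivre–Laplace theorem to $\sum B_i$ and Lyapunov's theorem to $\sum U_i$. Using (A.7), and Lemma A.2 to dominate the inversion integral, we get
$$n\sqrt d\ \mathbb E^0_\tau[e^{itT_n}]\longrightarrow\varphi_\Psi(-Dh)\ \mathbb E\big[e^{it(N_\Gamma+e^\top h)}\mid N_\Psi=-Dh\big],\qquad t\in\mathbb R,\tag{A.9}$$
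and the left side is bounded.

We also need a *half-sample bound*. Split the observations of each type into two nearly equal halves. By Lemma A.2, the sum of the $V_i$ over either half has density at most $C/n$. Also $\sqrt d\,\mathbb P_\tau(\sum B_i=d)\le C$. Hence, under $n\sqrt d\,\mathbb E_\tau^0$, an event depending on one half has mass at most $C$ times its two-type probability.

*Step 3: total mass.* Let $\Pi_n$ be the measure of $(\tau,W_1,\dots,W_n)$ on the right of (4). By Theorem 3.1, it is a probability measure. Define
$$\Pi_n^*:=\mathbf 1\{\|h\|\le H\}\,(\det D)\,n\sqrt d\ \mathbb E^0_\tau\,dh .$$
On $\{\|h\|\le H\}$,
$$\frac{d\Pi_n}{d\Pi_n^*}=\frac{2\Delta}{as^2\,n^3\sqrt\kappa\,\det D}.$$

The quantity $\Delta/(n^3\kappa^2)$ is a polynomial, with bounded coefficients, in the type 1 averages of $z,z^2,u,zu$ and the type 0 average of $u^2$. Chebyshev's inequality, (ii) and the half-sample bound show that these averages concentrate at their two-type means. By (A.8), $d\Pi_n/d\Pi_n^*\to1$ in $\Pi_n^*$-measure.

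By (A.9), the mass of $\Pi_n^*$ tends to $\mathbb P(\|D^{-1}N_\Psi\|\le H)$. Since $\Pi_n$ has mass one,
$$\limsup_n\|\Pi_n-\Pi_n^*\|_{\rm TV}\le\mathbb P(\|D^{-1}N_\Psi\|>H).\tag{A.10}$$
In particular, no separate estimate is needed for distant values of $\tau$.

Integrate (A.9) over $h$ and let $H\to\infty$. This gives $T_n\xrightarrow{\mathcal D}N_\Gamma-e^\top D^{-1}N_\Psi$, which is the limit in (a). If $\kappa_\infty=0$, then $z=-G$ is independent of $r$ under $Q_\infty$. Hence $e^\top=(\mathbb E[g\ell],0,0)$, and the first row of $D$ is $(\mathbb E[u\ell],0,0)$. This gives the last assertion of (a).

*Step 4: tightness.* By (A.10) and the half-sample bound, it suffices to control oscillations of the process formed from one half, under the two-type law. We centre it by $(n/2)Q_{\tau_n}(r\le t)$.

For an interval $I$, write $Q(I)$ for $Q(r\in I)$. Up to $O(n^{-1/2})$, twice the mean increment of the process over $I$ is
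$$\sqrt n\,(\kappa-\mathbb E_\tau B)\big(\nu_1(I)-\nu_0(I)\big)+\sqrt n\,\big(Q_\tau(I)-Q_{\tau_n}(I)\big).$$
For the first term, use $\sqrt n|\kappa-\mathbb E_\tau B|\le C\sqrt\kappa$ and $\kappa\nu_1(I)+\nu_0(I)\le CQ_\tau(I)$. For the second, use (A.4) and Cauchy–Schwarz. Both terms are at most $CQ_\infty(I)^{1/2}+o(1)$ in absolute value, uniformly in $I$.

The centred process has the law of $\sum_j\sqrt{n_j/n}\,\alpha_j(\nu_j(r\le t))$. Here $n_j$ counts the observations of type $j$ in the half, and the $\alpha_j$ are uniform empirical processes. The type 1 term is negligible if $\kappa_\infty=0$. In every other term, $\nu_j\le CQ_\tau$.

Partition $\mathbb R$ into finitely many points and open intervals, each interval having small $Q_\infty$-mass. The equicontinuity of the $\alpha_j$ and the bound on the mean make the oscillations within the cells small in probability. This is asymptotic tightness (van der Vaart and Wellner, 1996, Theorem 1.5.6), and (b) follows.

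*Step 5: uniqueness.* Suppose that (3) has two solutions at some $\kappa_\infty\in(0,1)$. By the implicit function theorem, both are limits of solutions at $\kappa=\lfloor n\kappa_\infty\rfloor/n$. By (A.10), $\Pi_n$ concentrates near each of them, which is impossible. This completes the proof of Proposition 2.3.

Uniqueness and compactness show that $\tau(\kappa)$ converges whenever $\kappa\to\kappa_\infty\in[0,1)$. Steps 1–4 therefore apply to the whole sequence. ∎

### A.4. Proofs of Theorems 3.5(a) and 3.6

Under $H_0$, symmetry gives $m=0$, and $Q_{\tau(\kappa)}$ is invariant under $(r,u,z)\mapsto-(r,u,z)$. The first coordinates of $\Psi$ and $L$ are odd under this map, and the others are even. Hence, for some constants $\alpha_j$,
$$\tilde g_S=g_S-\alpha_1u,\qquad \tilde g_K=g_K-\alpha_0-\alpha_2zu-\alpha_3B .$$
The first is odd and the second is even, so they are uncorrelated.

Neither is constant for type 0, where $u=|r|^{\lambda-1}\operatorname{sign}(r)$. Thus $V_S,V_K>0$. Also $E_K>0$, by the strict Jensen inequality.

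As $\kappa\to0$, Theorem 3.3(a) reduces $\tilde g_S$ and $\tilde g_K$ to the residuals of $|\varepsilon|^\lambda\operatorname{sign}(\varepsilon)$ and $|\varepsilon|^\lambda\log|\varepsilon|$ after projection on constants and on the location and scale scores. Their variances are $V_S(0)$ and $V_K(0)$, as computed in DLO (Section B.3).

The statistics $S_\lambda$ and $K_\lambda$ are smooth functions of the average of
$$g(r):=\big(|r|^\lambda,\ |r|^\lambda\operatorname{sign}(r),\ |r|^\lambda\log|r|\big)\tag{A.11}$$
over the residuals. Their linear terms are given by $g_S$ and $g_K$. Moreover, $K^{\rm net}_\lambda-K_\lambda=O_{\mathbb P}(1/n)$.

Theorem 3.3(a) and the delta method, applied along subsequences on which $\kappa$ converges, prove Theorem 3.5(a). Taking $k=k_\delta$ gives joint convergence with (1), and Le Cam's third lemma gives Theorem 3.6. The values at $\kappa_\infty=0$ follow from the projection property just noted. ∎

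### A.5. Proof of Theorem 3.5(b)

Take $g$ from (A.11) and put $U:=(u,zu,B,g(r))\in\mathbb R^6$. By Proposition 2.3, the points $\tau(\kappa)$ with $\kappa\in[\kappa_1,\kappa_2]$ have a compact neighbourhood in $\mathbb R\times(0,\infty)^2$. All bounds below are uniform on it.

Every moment that occurs is the expectation of a polynomial in $z$ whose coefficients are polynomially bounded functions of $(r,u,B)$. Such moments are $C^\infty$ in $\tau$. To see this, use $\varepsilon$ in place of $z$ as the integration variable in (2), so that no derivative falls on $f$.

*Step 1: Cramér's condition.* Let $\chi_j(w,t)$ be the characteristic function of $(V,g(r))$ given $B=j$. We claim that, for each $\delta>0$,
$$|\chi_0(w,t)\,\chi_1(w,t)|\le1-\eta\qquad\text{when }\|(w,t)\|\ge\delta.\tag{A.12}$$
We use Lemma 2.2 of Bhattacharya and Ghosh (1978). It implies that $C^1$ functions on a rectangle, linearly independent together with the constant $1$, satisfy Cramér's condition under the uniform law.

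Apply this to type 0 on the rectangles $1\le\pm r\le2$, $|z|\le1$, where the density is bounded below. There, $w^\top V+t^\top g$ is the combination of
$$|r|^{\lambda-1},\quad z|r|^{\lambda-1},\quad|r|^\lambda,\quad|r|^\lambda\log|r|$$
with coefficients $\pm w_1,\ \pm w_2,\ t_1\pm t_2,\ t_3$. This proves (A.12) for $\lambda>1$.

For $\lambda=1$, it proves (A.12) when $\|(w_2,t)\|\ge\delta/2$. In the remaining case $|w_1|\ge\delta/2$, and we use type 1. For that type $g(r)=0$, and the density of $V$ is bounded below on a fixed open set. The same independence relations show that $\Sigma(\tau):=\mathrm{Cov}_\tau(U)$ is nonsingular.

*Step 2: expansion of a density.* Under $\Pi_n$, put
$$h:=\sqrt n\,(\tau-\tau(\kappa)),\qquad x:=n^{-1/2}\sum_i\big(g(r_i)-\mathbb E_\kappa g(r)\big)+n^{-2}N,$$
where $N\sim\mathcal N_3(0,I_3)$ is independent. Let $y:=\sqrt n(\mathbb E_\kappa U-\mathbb E_\tau U)+(0,x)$. By Fourier inversion, $(h,x)$ has density
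$$\pi_n(h,x)=\frac2{as^2(2\pi)^6}\int e^{-i\omega^\top y}\ \mathbb E_\tau\Big[\frac\Delta{n^3}\,e^{i\omega^\top\sum_i(U_i-\mathbb E_\tau U)/\sqrt n}\Big]\,e^{-\|t\|^2/(2n^3)}\,d\omega .$$
Here $\omega=\sqrt n\,(w,v,t)$, and the variable $v\in[-\pi,\pi]$ is integrated first.

Expand $\Delta$ as a sum of $O(n^3)$ terms, each involving at most three observations. Choose $\delta'$ small, and then $\delta$ much smaller. We divide the integral into three regions.

If $\|(w,t)\|>\delta$, integration over $v$ imposes $\sum B_i=d$. The expectation is then at most $C|\chi_1|^{d-3}|\chi_0|^{n-d-3}$. As in Lemma A.2, $\int|\chi_1(w,t)|^3dw\le C$ for all $t$. The integral over $t$ costs a power of $n$. By (A.12), this region contributes $O(e^{-\eta n})$.

If $\|(w,t)\|\le\delta$ and $|v|>\delta'$, the characteristic function of $U$ has modulus at most $|\mathbb E_\tau e^{ivB}|+C\delta\le1-\eta$. This region also contributes $O(e^{-\eta n})$.

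In the remaining region, let $\chi$ be the characteristic function of $U-\mathbb E_\tau U$. Grouping the terms of $\Delta$ by coincidences of indices, the expectation equals
$$\chi(\omega/\sqrt n)^n\sum_{j=0}^2n^{-j}H_j(\omega/\sqrt n),$$
where the $H_j$ are smooth and $H_0(0)=\bar\Delta(\tau)$. By Taylor's formula for $\log\chi$ and the $H_j$, this is
$$e^{-\omega^\top\Sigma(\tau)\omega/2}\big\{\bar\Delta+n^{-1/2}A_1(i\omega)+n^{-1}A_2(i\omega)\big\}+O\big(n^{-3/2}e^{-\eta\|\omega\|^2}\big),$$
for polynomials $A_1,A_2$ with $A_1$ odd.

Inverting, we obtain
$$\pi_n(h,x)=\frac{2\bar\Delta(\tau)}{as^2}\,\varphi_{\Sigma(\tau)}(y)\,\big\{1+n^{-1/2}P_{1,\tau}(y)+n^{-1}P_{2,\tau}(y)\big\}+O(n^{-3/2}).$$
Here $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, the polynomials have coefficients smooth in $\tau$, and $P_{1,\tau}$ is odd.

*Step 3: parity.* The vector $y$ is the sum of a linear function of $(h,x)$, a quadratic function of $h$ multiplied by $n^{-1/2}$, and a remainder $O(\|h\|^3/n)$. By (A.5), the linear part has absolute determinant $2\bar\Delta/(as^2)$ at $\tau(\kappa)$. Thus, for $\|(h,x)\|\le\log n$,
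$$\pi_n(h,x)=\varphi_\kappa(h,x)\Big\{1+n^{-1/2}P(h,x)+O\big((1+\|(h,x)\|)^C/n\big)\Big\}+O(n^{-3/2}),$$
where $\varphi_\kappa$ is a centred normal probability density and $P$ is an odd polynomial.

Integrating shows that this ball has probability $1-O(1/n)$. Since $\pi_n$ has mass one, it is within $O(1/n)$ of $\varphi_\kappa(1+n^{-1/2}P)$ in $L^1(\mathbb R^6)$. The marginal density of $x$ has an expansion of the same form.

Let $Z(x)$ be $(Z_S,Z_K)$ computed from $x$. For $\|x\|\le\log n$, the map $x\mapsto(x_1,Z(x))$ is an invertible linear map plus a quadratic map multiplied by $n^{-1/2}$. The remainder is $O(\|x\|^3/n)$, with derivative $O(\|x\|^2/n)$.

A change of variables preserves the form of the expansion. Up to $O(1/n)$ in total variation, $Z(x)$ therefore has the $\mathcal N_2(0,I_2)$ density multiplied by $1+n^{-1/2}\tilde P$, with $\tilde P$ odd. The odd term integrates to zero over every centred disc.

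Finally, removing $n^{-2}N$ changes $Z$ by at most $1/n$, outside an event of probability $O(1/n)$. The square root of a $\chi_2^2$ variable has a bounded density, so the bound is unaffected. ∎

### A.6. Proof of Theorem 3.7

*(a)* For $\lambda=2$, $r=u=\xi/(1+c)$ is normal under every $Q_\tau$. At $\tau(\kappa)$, $Y$ is standard normal, so $E_K(\kappa)=E_K(0)$. A change of $\tau$ changes only the location and scale of $r$. Since $g_K$ is orthogonal to both corresponding scores, $\tilde g_K=g_K-\mathbb E_\kappa g_K$. Likewise $\tilde g_S=Y|Y|-Y\,\mathbb E|Y|^3$. Neither variance depends on $\kappa$.

*Proof of (6).* Here $\ell=-\rho'$. By (A.6), $c/\kappa$ and $s^2/\kappa$ both tend to $1/I$, where $I:=\mathbb E|\varepsilon|^{2\lambda-2}$.

Let $F_s$ be the distribution function of $\varepsilon+sG$. For $t\ne0$, $Q_{\tau(\kappa)}(r\le t)=F_s(t+c\rho'(t))$. Taylor's formula gives
$$\kappa^{-1}\big\{F_s(t+c\rho'(t))-F_0(t)\big\}\longrightarrow\frac{\rho'(t)f(t)+f'(t)/2}I=\frac{\rho'(t)f(t)}{2I}.$$
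The left side is bounded by $C_j(1+|t|)^{-j}$ for every $j$. Indeed, $f$ and $f'$ are bounded and decay rapidly, and the shift $c\rho'(t)$ points away from $0$.

Let $g(t)$ be $|t|^\lambda$ or $|t|^\lambda\log|t|$. Integration by parts and dominated convergence yield
$$\mathbb E_\kappa g(r)-\mathbb Eg(\varepsilon)=-\frac\kappa{2I}\,\mathbb E[g'(\varepsilon)\rho'(\varepsilon)]+o(\kappa).$$
Linearizing $E_K$ in these two moments gives
$$E_K(\kappa)-E_K(0)=-\frac{\kappa\lambda}{2I}\,\mathbb E\big[|\varepsilon|^{2\lambda-2}(\log|\varepsilon|-E_K(0))\big]+o(\kappa).$$
Since $|\varepsilon|^\lambda/\lambda$ has the $\mathrm{Gamma}(1/\lambda,1)$ law,
$$\mathbb E[|\varepsilon|^{2\lambda-2}\log|\varepsilon|]=I\,\{\psi(2-1/\lambda)+\log\lambda\}/\lambda .$$
This proves (6). The digamma function is strictly increasing, so the coefficient of $\kappa$ vanishes only at $\lambda=2$.

*Proof of (7).* For $\lambda=1$, the density of $|r|$ at $t>0$ is
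$$\mathbb Ee^{-|t+c-sG|}=e^{s^2/2-c}\,e^{-t}-2\,\mathbb E\sinh\big((sG-c-t)_+\big).$$
Substitute $t=sx$ in the second term and use $c/s\to0$. With $\gamma_0:=\mathbb EG_+^3/3=2/(3\sqrt{2\pi})$, dominated convergence gives
$$\mathbb E_\kappa|r|=e^{s^2/2-c}+O(s^3),\qquad \mathbb E_\kappa[|r|\log|r|]=e^{s^2/2-c}E_K(0)+(\gamma_0+o(1))\,s^3\log(1/s).$$
Therefore
$$E_K(\kappa)=E_K(0)+c-s^2/2+(\gamma_0+o(1))\,s^3\log(1/s).$$
As $f$ is Lipschitz with $f(0)=1/2$, we have $\kappa=\mathbb P(|\xi|\le c)=c(1+O(s))$. Also $\mathbb E_\kappa u^2=1-O(\kappa)$, so $s^2=c^2\,\mathbb E_\kappa u^2/\kappa=\kappa(1+O(s))$. Hence $c-s^2/2=\kappa/2+O(\kappa^{3/2})$, which proves (7).

*The thresholds.* Let $p=o(n)$. When $\lambda=1$, discarding $j\le d$ zeros leaves $S_1$ unchanged and adds $\log(1-j/n)$ to $K_1$. Take $j=0$ for part (b), and put
$$b_n:=\sqrt n\,\big\{E_K(\kappa)-E_K(0)+\log(1-j/n)\big\}\big/V_K(0)^{1/2}.$$
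Up to factors $1+o_{\mathbb P}(1)$, the two components of the unadjusted statistic are $Z_S$ and $Z_K+b_n+o_{\mathbb P}(1)$. By Theorem 3.5(a) and a subsequence argument, the statistic converges to $\chi_2^2$ if and only if $b_n\to0$. It diverges if $|b_n|\to\infty$.

For $j=0$ and $\lambda\ne2$, (6) gives $|b_n|\asymp p/\sqrt n$. The same holds for $\lambda=1$ and $j=d$. For $\lambda=1$ and $j=\lfloor d/2\rfloor$, the linear terms cancel, and (7) gives
$$b_n=(C+o(1))\,\frac{p^{3/2}\log(n/p)}n+O(n^{-1/2}),\qquad C>0 .$$
This tends to $0$ if and only if $p=o((n/\log n)^{2/3})$. ∎
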